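# Nonparametric In-Context Learning under Growing Dimension and Noise: Minimax Rates and a Computational Barrier for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can attain the minimax rate of in-context regression on a growing mixture of manifolds when the ambient dimension is fixed and the covariate noise is negligible. We study this problem in arbitrary dimension $D$, under Gaussian covariate noise of arbitrary level $\sigma$, when the geometry must be learned from the $m$ covariates in the prompt and the pretraining tasks. We show that a component of mass $\pi_k$ and smoothness $\alpha_k$ pays exactly one term beyond its noiseless rate, namely $(\sigma^2+\sigma^4D/(m\pi_k))^{\alpha_k\wedge1}$. The resulting aggregate rate is minimax up to one logarithmic factor in general, and up to constants when every component is resolvable. The noise may be polynomially larger than the manifolds. We then locate the limit of efficient learning for $K$ components in high dimension. Once pairwise distances are uninformative, consistent prediction needs about $\sigma^4DK$ covariates. With about $\sigma^4DK^2$ covariates, polynomial-time pretraining produces a minimax optimal transformer. Between these budgets, the partite planted clique conjecture implies that every polynomial-time learner has risk bounded away from zero.

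## 1 Introduction

A pretrained transformer can solve a new regression problem from the examples in its prompt. Statistical theory treats this *in-context learning* (ICL) as estimation performed by the forward pass. It can be minimax optimal, or nearly so, on Euclidean domains [2–4] and on a single manifold [5].

Seo and Kim [1] extended this theory to growing heterogeneous geometry. In their model, a latent covariate $X^\star$ lies on one of $K$ manifolds, the learner sees $X=X^\star+\xi$, and the target is $f(X^\star)$. For masses $\pi_k$, dimensions $d_k$ and smoothness levels $\alpha_k$, they obtain the rate $\sum_k\pi_k(n\pi_k)^{-2\alpha_k/(2\alpha_k+d_k)}$.

That result leaves open the cost of not knowing the geometry. The ambient dimension is fixed, and $\|\xi\|$ is smaller than the regression bias. The comparator transformer is built from the true manifolds, and pretraining competes with it through empirical risk minimization, with no bound on computation. In high dimension, however, a little noise in each coordinate carries every observation far from its manifold. We therefore ask:

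> *How much data and computation does it take to learn a growing heterogeneous geometry well enough to use it in context?*

### 1.1 Contribution

- **Minimax lower bound.** We prove a bound that depends on the prompt length, the pretraining budget, the ambient dimension, the noise level and every component (Theorem 1).
- **Matching upper bound.** One estimator attains it without knowing the manifolds or their number, masses, dimensions or smoothness levels (Theorem 2). All constants are independent of $D$.
- **Transformer realization.** Above a larger budget, a polynomial-time procedure turns the pretraining covariates into a minimax optimal transformer of logarithmic depth (Theorem 3).
- **Computational barrier.** In high dimension, a reduction from partite planted clique covers the whole range of exponents between the two budgets (Theorem 4). Conditionally on that conjecture, efficiently trained transformers are not minimax optimal under unknown heterogeneous geometry. They fail even to be consistent.

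**Relation to prior geometric results.** Regression near a manifold has mostly been studied with observations inside its reach [1, 6, 7]. Here $\|\xi\|$ may exceed the diameter of the support by a polynomial factor. Fan and Gu [8] treat nonparametric regression on pervasive linear factors, which corresponds to $\sigma^2\asymp1/D$ and a single subspace. The scale $\sigma^4D/(m\pi_k)$ is known from clustering Gaussian mixtures [10, 11], where Even, Giraud and Verzelen [12] found a gap between $K$ and $K^2$ for low-degree polynomials. Our barrier is a reduction, and it holds for prediction with all responses observed.

Unlike [1], we take the noise to be Gaussian and keep reach and separation fixed, so neither model contains the other. Appendix A credits the techniques that we use.

## 2 Problem setup

**Conventions.** Norms are Euclidean or operator norms unless marked. Hölder norms use the $C^{\alpha-1,1}$ convention at integer $\alpha$. Fix $d_{\max}$, $0<\alpha_{\min}\le\alpha_{\max}$, $L\ge1$ and $\tau,\delta,c_\mu\in(0,1)$. The parameters $n\ge20$, $\Gamma\ge0$, $D$, $K$ and $\sigma>0$ are arbitrary.

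**Mixture of manifolds.** Component $k\in[K]$ has mass $\pi_k>0$, dimension $1\le d_k\le d_{\max}$ and smoothness $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.

**Assumption 1 (Heterogeneous geometry).** The sets $\mathcal M_k$ are compact, connected, contained in the unit ball of $\mathbb R^D$, and at mutual distance at least $\delta$. Every $x\in\mathcal M_k$ has a chart
$$\Psi_x(u)=x+U_xu+N_x(u)\in\mathcal M_k,\qquad u\in B_{\mathbb R^{d_k}}(0,\tau),$$
whose image contains $\mathcal M_k\cap B(x,\tau)$. Here $U_x^\top U_x=I$, $U_x^\top N_x=0$, $N_x(0)=0$ and $DN_x(0)=0$. The derivatives of $\Psi_x$ of orders $1,\dots,\lceil\alpha_k\rceil$ are bounded by $L$ and are $L$-Lipschitz. The law $\mu_k$ on $\mathcal M_k$ satisfies $\mu_k(B(x,h))\ge c_\mu h^{d_k}$ for $h\le\tau$.

These are the tangent-normal charts of [1] under a fixed lower bound on the reach. Fixed separation allows $K$ to grow exponentially in $D$.

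**Assumption 2 (Tasks and observations).** A task function satisfies $\|f\circ\Psi_x\|_{\mathcal H^{\alpha_k}}\le L$ for all $k$ and $x\in\mathcal M_k$. Its tokens are i.i.d., with
$$\mathbb P(Z=k)=\pi_k,\qquad X^\star\mid Z\sim\mu_Z,\qquad X=X^\star+\xi,$$
where $\xi\sim N(0,\sigma^2I_D)$ is independent of $(Z,X^\star)$. Responses satisfy $|Y|\le1$ and $\mathbb E[Y\mid Z,X^\star,\xi]=f(X^\star)$.

The $\Gamma$ training tasks and the target task share the geometry. They draw their functions independently from a law $\rho_f$, and each has $n+1$ tokens. A learner observes all pairs $(X,Y)$ except the last response of the target task. Its risk is $\mathbb E(\widehat f-f(X^\star_{n+1}))^2$. Let $R^*$ be the minimax risk over all geometries, response laws and $\rho_f$ with the given $(\pi_k,d_k,\alpha_k)_k$. The case $\Gamma=0$ describes a geometry first met in the prompt.

**Reading the scales.** Put
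$$m=(\Gamma+1)(n+1),\qquad N_k=n\pi_k,\qquad \gamma_k=\frac{2\alpha_k}{2\alpha_k+d_k},\qquad s_k^2=\sigma^2+\frac{\sigma^4D}{m\pi_k}.$$
An average of $m\pi_k$ covariates carries noise of squared norm about $\sigma^2D/(m\pi_k)$. Its inner product with a fresh noise vector therefore has variance of order $s_k^2$. Thus $s_k$ is the accuracy of a learned coordinate on component $k$.

**Uniformity of constants.** The symbols $c,C,\lesssim$ involve only the fixed parameters, and $a_0>0$ is a sufficiently small constant of this kind. Estimators may use $\sigma$ and the fixed parameters. For Theorems 1 and 4, we assume that $\delta\le1/4$ and that Assumption 1 admits every ellipsoid with semi-axes in $[1/8,1/2]$, carrying the image of the uniform law on the sphere. This holds once $\tau,c_\mu$ are small and $L$ is large.

## 3 Minimax rate and estimation

### 3.1 Minimax lower bound

Define
$$\mathfrak R=\sum_{k\in[K]}\pi_k\min\left\{1,\ (n\pi_k)^{-\frac{2\alpha_k}{2\alpha_k+d_k}}+\Big(\sigma^2+\frac{\sigma^4D}{m\pi_k}\Big)^{\alpha_k\wedge1}\right\}.\tag{1}$$

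**Theorem 1 (Minimax lower bound).** If $D\ge C\log(eK)$, then $R^*\gtrsim\mathfrak R$.

The three contributions to (1) come from the new task function, the noise in the query, and the unknown geometry. Pretraining reduces only the last. The proof is in Appendix C.

### 3.2 Anchor local polynomial estimator

Split the *geometry sample* into four batches of equal size $m'\asymp m$. It consists of the pretraining covariates if $\Gamma\ge1$, and of the covariates in the first half of the prompt if $\Gamma=0$. Split the second half of the prompt into fitting and validation examples.

**Local experts.** Take a region $\Omega\subset\mathbb R^D$, a matrix $T$ with boundedly many rows, and an integer $1\le J\le m'\wedge n$. Let $U(X)$ be $TX$ with its coordinates clipped to $[-3,3]$. Let $\phi(X)$ list the monomials in $U(X)$ of degree less than $\lceil\alpha_{\max}\rceil$.

The *centers* are the origin and the points $U(X')$, where $X'$ runs over those of the first $J$ covariates of batch 4 that lie in $\Omega$. Assign each $X\in\Omega$ to the center nearest to $U(X)$. With $\phi=\phi(X)$, the expert $(\Omega,T,J)$ predicts
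$$\operatorname{clip}_{[-1,1]}\Big[\phi^\top\Big(I+\phi\phi^\top+\sum_i\phi_i\phi_i^\top\Big)^{-1}\sum_i\phi_iY_i\Big].\tag{2}$$
The sums run over the fitting examples in $\Omega$ that share the center of $X$.

**Why search over averages?** When $\sigma^4D\gg1$, the distance between two observations says almost nothing about their latent distance. Distances between averages of many observations can still be estimated, simultaneously for all subsets. We do not know which subsets are clusters. However, all their latent means lie in the convex hull of $m$ points, which has a net of polynomial size. We keep the whole net and let the responses select from it.

For subsets $A,B$ of batch 1, with means $\bar X_A,\bar X_B$, put
$$G(A,B)=\langle\bar X_A,\bar X_B\rangle-\sigma^2D\frac{|A\cap B|}{|A||B|},\qquad \widehat d^{\,2}(A,B)=G(A,A)+G(B,B)-2G(A,B).$$
The constants $\varepsilon,r,C_0$ below are fixed in Appendices B and D.

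**Algorithm 1 (Anchor local polynomial estimation).**

1. Set $t_0=\lceil C_0\sigma^4D\log m\rceil$. If $t_0>m'$, return zero.
2. For each $t_0\le t\le m'$, choose a maximal family $\mathcal A_t$ of $t$-subsets of batch 1 with pairwise $\widehat d^{\,2}>\varepsilon^2$. Call its members *anchors*.
3. Let $\widehat A(X)$ maximize the score $2\langle X,\bar X_A\rangle-G(A,A)$ over $A\in\mathcal A_{t_0}$.
4. For every $t$, every $(A_1,\dots,A_r)\in\mathcal A_t^r$ and every $J$, form the expert whose matrix has rows $\bar X_{A_j}$ and whose region is $\{X:\min_j\widehat d^{\,2}(\widehat A(X),A_j)\le65\varepsilon^2\}$. Let $\mathcal E$ be the set of these experts.
5. A list of distinct experts predicts with the first one whose region contains $X$, and predicts zero if there is none. Return the list minimizing the validation sum of squares plus $32\log(2|\mathcal E|)$ times its length.

**Theorem 2 (Minimax upper bound).** Algorithm 1 has risk at most
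$$C\Big[\mathfrak R+\sum_k\pi_k\Big(1\wedge\frac{\log m}{N_k}\Big)+\sum_k\pi_k\mathbb I\{s_k^2\log m>a_0\}\Big].\tag{3}$$
Hence $R^*\lesssim\mathfrak R\log m$ always. Moreover $R^*\lesssim\mathfrak R$ if every component is *resolvable*, meaning that $s_k^2\log m\le a_0$ and $N_k\ge(\log m)^{2\alpha_{\max}+1}$.

**The value of pretraining.** Consider $K$ resolvable components with equal masses and common $(d,\alpha)$, and suppose that $\sigma^{2(\alpha\wedge1)}\lesssim(K/n)^\gamma$. By Theorems 1 and 2, the noiseless rate $(K/n)^\gamma$ is attainable if and only if
$$\Gamma+1\gtrsim\sigma^4D\,(K/n)^{1-\gamma/(\alpha\wedge1)}.$$

**Noise larger than the manifold.** Take $K=1$, $\Gamma=0$, $\sigma^2=1/n$ and $D\asymp n^{2+c}$, where $0<c<1-\gamma$. Each observation is at distance about $n^{(1+c)/2}$ from a manifold of diameter at most two. Even the average of all covariates has noise of diverging norm. Yet the minimax risk is still the noiseless rate $n^{-\gamma}$.

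## 4 Transformer realization

Algorithm 1 uses exhaustive search. We now replace that search by a spectral computation.

**Spectral encoders.** Let $\mathbf X$ have $N$ observations as rows. Let $\Lambda,V$ collect the eigenpairs of $\mathbf X\mathbf X^\top-\sigma^2DI$ with eigenvalue at least $\lambda$. The *spectral encoder at level $\lambda$* is $T=\Lambda^{-1/2}V^\top\mathbf X$. We first group the tokens by component, and then compute one such encoder for each group.

**Transformers.** We use the architecture of [1, Section 4], with softmax attention, row-wise ReLU networks, residual connections and an affine token embedding. The output is one coordinate of the query row, clipped to $[-1,1]$.

**Theorem 3 (Efficient pretraining).** Suppose that the components share a known $(d,\alpha)$. Put $\pi_{\min}=\min_k\pi_k$. Assume $n\pi_{\min}\ge a_0^{-1}\log m$, $\sigma^2\log m\le a_0/2$, and one of
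$$\text{(i)}\ \ \sigma^4D\log m\le a_0/2,\qquad\qquad\text{(ii)}\ \ \sigma^4(D\vee m)\log^2m\le a_0m\pi_{\min}^2/2.$$
Then a learner running in time polynomial in $(m,D)$ has risk $O(\mathfrak R)$. If $\Gamma\ge1$, its predictor can be taken to be a transformer of depth $O(\log m)$ and size polynomial in $(m,D)$. The weights are computed in polynomial time from the pretraining covariates alone.

The proof is in Appendix E. For equal masses, condition (ii) asks for about $K$ times more data than resolvability does. We show next that this loss is not an artifact of the method.

## 5 Computational barrier

In the *partite planted clique* problem, the vertices of a graph $G(\ell q,1/2)$ are divided into $\ell$ known parts of size $q$. A clique is planted on one uniformly chosen vertex from each part. The following search conjecture is implied by the detection conjecture of Brennan and Bresler [14].

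**Conjecture PC.** For each $c>0$, no randomized polynomial-time algorithm finds the clique with probability tending to one along a sequence with $q\to\infty$ and $q^c\le\ell\le q^{1-c}$.

As is customary for reductions to Gaussian models, real arithmetic and sampling from explicit one-dimensional densities have unit cost.

Fix $(d,\alpha)$. Let $\mathcal P_K$ contain all instances whose components have these parameters and masses at least $1/K$. Let $m\to\infty$ with
$$K\asymp m^\kappa,\qquad\sigma^4D\asymp m^\zeta,\qquad m^4\le D\le m^{O(1)},\qquad0<\kappa<1.\tag{4}$$

**Theorem 4 (Computational lower bound).** Assume (4) and $\zeta>\max\{0,1-2\kappa\}$. Suppose that a learner, including its pretraining, runs in polynomial time and has risk at most $1/100$ on every instance in $\mathcal P_K$. Then Conjecture PC is false.

The proof is in Appendix F. The theorem covers every transformer of polynomial size trained by polynomially many gradient steps, even with polynomially many further steps at inference.

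**Corollary 1 (Phase diagram).** Assume (4), and $n\ge Km^c$ for some $c>0$. The minimax risk over $\mathcal P_K$ has order
$$1\wedge\big\{(K/n)^\gamma+(\sigma^2+\sigma^4DK/m)^{\alpha\wedge1}\big\},$$
and the following holds.

| Range | Minimax risk | Polynomial-time learners |
|---|---|---|
| $\zeta<\max\{0,1-2\kappa\}$ | polynomially small | attain the minimax rate |
| $\max\{0,1-2\kappa\}<\zeta<1-\kappa$ | polynomially small | risk above $1/100$, under Conjecture PC |
| $\zeta\ge1-\kappa$ | bounded below | risk bounded below |

*Proof.* Equal masses $1/K$ maximize (1) over $\mathcal P_K$. When $\zeta<1-\kappa$, all components are resolvable for large $m$. In the first row, (i) or (ii) holds. Apply Theorems 1–4. ∎

## 6 Discussion

Unknown geometry enters the minimax risk through the single effective noise level $s_k$. Its cost in data is linear in the number of components. In the range of Corollary 1 with $\zeta>0$, and under Conjecture PC, the cost for efficient learners is quadratic.

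Several limits remain. The barrier is conditional and requires $D\ge m^4$; the low-degree results of [12] suggest that a smaller dimension should suffice. Theorem 3 uses spectral pretraining, and we do not prove that gradient descent finds such weights. Shrinking reach or separation may add further terms to (1).

# Appendix

## A Extended related work

**Statistical techniques.** Spectral estimation on the short side of a wide matrix is studied in [13]; see also [9] on high-dimensional prediction with measurement error. Formula (2) is the Vovk–Azoury–Warmuth predictor, and our leave-one-out analysis follows the approach of [20]. The final step of Algorithm 1 is complexity regularization [21]. The anchor count uses Maurey's empirical method. The aggregate Assouad argument and the transformer primitives come from [1].

**Reduction techniques.** We turn bits into Gaussians as in [16]. Diagonal planting, Gaussian cloning and blockwise rotation come from the work of Brennan, Bresler and Huleihel; see [14]. The Wishart–Wigner comparison [17, 18] was used for reductions in [15]. Our reduction adds a step that hides the planted set as one of many exchangeable mixture components, so that a predictor becomes a membership test.

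## B Mathematical preliminaries

Write $x_i=X_i^\star$. Set $\tau_1=\min\{\tau/4,1/(40L)\}$ and $\varepsilon=\min\{\tau_1/60,\delta/200\}$. The mass bound gives each component an $\varepsilon$-net of size at most a constant $r$. The constant $a_0$ is chosen after all other constants.

For each $k$, fix a maximal $\tau/4$-separated subset of $\mathcal M_k$, and let $\Psi_l$ be the charts at its boundedly many points. If $x,y\in\mathcal M_k$ and $\|x-y\|\le\tau/4$, then
$$x=\Psi_l(u_0),\qquad y=\Psi_l(u),\qquad\|u-u_0\|\le\|y-x\|,\tag{5}$$
for a chart $l$ depending only on $x$. Define
$$\mathcal W_k=\{\partial^\nu\Psi_l(u):\ |\nu|\le\lceil\alpha_k\rceil,\ \|u\|<\tau,\ \text{all }l\}\supset\mathcal M_k.$$
A *chord direction* is a vector $(y-x)/\|y-x\|$ with $x\ne y$ in $\mathcal M_k$.

**Lemma B.1 (Chords).** Every chord direction lies in $C\,\overline{\operatorname{conv}}(\pm\mathcal W_k)$. It is also within $1/20$ of the direction of a chord of length at least $\tau_1$.

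*Proof.* Both claims are immediate for chords of length at least $\tau_1$. For a shorter chord, integrating $D\Psi_l$ along the segment in (5) gives the first claim.

For the second, write $y=\Psi_x(u)$ and put $y'=\Psi_x(\tau_1u/\|u\|)$. Then $\|y'-x\|\ge\tau_1$. Since $\|N_x(v)\|\le L\|v\|^2/2$, the directions of $y-x$ and $y'-x$ are both within $L\tau_1\le1/40$ of $U_xu/\|u\|$. ∎

Call a matrix $T$ with boundedly many rows a *good encoder* for component $k$ if
$$\sup_{w\in\mathcal W_k}\|Tw\|\le C,\qquad\sup_{x\in\mathcal M_k}\|Tx\|_\infty\le3,\qquad\sigma^2\|T\|_F^2\le Cs_k^2,$$
and $\|Te\|\ge c$ for every chord direction $e$. By Lemma B.1, such a $T$ is bi-Lipschitz on $\mathcal M_k$.

**Lemma B.2 (Polynomials in encoded coordinates).** Let $T$ be a good encoder and $x\in\mathcal M_k$. There is a polynomial $P_x$ of degree less than $\lceil\alpha_k\rceil$, with bounded coefficients, such that
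$$|f(y)-P_x(Ty)|\le C\|y-x\|^{\alpha_k}\qquad(y\in\mathcal M_k).$$

*Proof.* By boundedness, it suffices to treat $\|y-x\|\le\tau/4$, where (5) applies. If $\alpha_k\le1$, take $P_x=f(x)$.

Otherwise put $p=\lceil\alpha_k\rceil-1$ and $\psi(v)=T\Psi_l(u_0+v)-Tx$. The derivatives of $\psi$ through order $p+1$ are bounded, and $\|\psi(v)\|\ge c\|v\|$. Hence $D\psi(0)$ has a bounded left inverse $A$, and
$$A\psi(v)=v+Q(v)+O(\|v\|^{p+1}),$$
where $Q$ has bounded coefficients and only terms of degrees $2,\dots,p$. Inverting this expansion degree by degree gives a polynomial $\widetilde Q$ with bounded coefficients and $\widetilde Q(A\psi(v))=v+O(\|v\|^{p+1})$.

Substitute $\widetilde Q(A(z-Tx))$ into the Taylor polynomial of $f\circ\Psi_l$ at $u_0$, and discard the terms of degree above $p$ in $z-Tx$. The resulting polynomial has error $O(\|v\|^{\alpha_k})$ at $z=Ty$. ∎

Call $k$ *heavy* if $s_k^2\log m\le a_0$ and $N_k\ge a_0^{-1}\log m$. There are at most $m$ heavy components.

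**Lemma B.3 (Sampling).** Suppose that a heavy component exists. With probability $1-O(m^{-2})$, the following hold.

- **(E1)** In each batch and for each heavy $k$, every ball $B(y,\varepsilon)$ with $y\in\mathcal M_k$ contains at least $c_1m\pi_k$ latent points, and $\mathcal M_k$ contains at most $m\pi_k$.
- **(E2)** $|\langle\xi_i,w\rangle|\le\eta:=C\sqrt{a_0}$ for all $i\le m$, whenever $w$ is one of the $m$ latent points or belongs to $\mathcal W_k$ for a heavy $k$.

*Proof.* For (E1), apply Chernoff's bound to the components and to the balls of radius $\varepsilon/2$ around an $\varepsilon/2$-net.

Each $\mathcal W_k$ is a bounded union of boundedly many Lipschitz images of a $d_k$-ball. Dudley's inequality gives $\mathbb E\sup_{w\in\mathcal W_k}|\langle\xi_i,w\rangle|\le C\sigma$, with $C$ independent of $D$. Gaussian concentration and a union bound then give the uniform bound $C\sigma\sqrt{\log m}\le\eta$. ∎

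## C Minimax lower bound

Choose centers $c_k$ of norm at most $1/2$ and mutual distance at least $1/4$ in the first $\lfloor D/2\rfloor$ coordinates. A volume argument allows $2^{\lfloor D/2\rfloor}\ge K$ of them. In the other $D'=\lceil D/2\rceil$ coordinates, take $\Theta_k\in\mathbb R^{D'\times(d_k+1)}$ with singular values in $[1/8,1/2]$. On component $k$, let $X^\star=c_k+\Theta_ku$ with $u$ uniform on $\mathbb S^{d_k}$. Responses take values $\pm1$ and have mean $f(X^\star)$.

We prove two lower bounds. Their maximum is $\gtrsim\mathfrak R$.

**The task function.** Fix and reveal the geometry and all latent points. Put $h_k=1\wedge N_k^{-1/(2\alpha_k+d_k)}$. On component $k$, place $\asymp h_k^{-d_k}$ disjoint smooth bumps of radius $\asymp h_k$ and height $ch_k^{\alpha_k}$. Let $\rho_f$ give the bumps independent fair signs. For small $c$, all these functions are admissible.

The pretraining data are independent of the target task. Flipping one sign changes the law of the prompt by a Kullback–Leibler divergence of at most $Cc^2N_kh_k^{2\alpha_k+d_k}\le1/8$. Assouad's lemma [1, Lemma F.1] gives
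$$R^*\gtrsim\sum_k\pi_k(1\wedge N_k^{-\gamma_k}).$$

**The geometry and the query.** Draw the $\Theta_k$ independently with i.i.d. $N(0,v)$ entries, where $v=1/(16D')$, conditioned on the singular value constraint. Each constraint has probability at least $15/16$ because $D\ge C$. Every task uses the function $f(c_k+\Theta_ku)=g_k(u)$, with $g_k$ chosen below.

Reveal all component labels, and reveal $u_i$ for every token except the query. The responses then carry no further information. Suppose that the query belongs to component $k$, and drop this index. With probability at least $1/2$, at most $\bar N=2m\pi_k$ other tokens belong to it.

On this event, the matrix $\mathbf U$ with rows $u_i$ satisfies $\mathbf U\mathbf U^\top\preceq\bar NI$. For every $\Theta$, the observations of these tokens can therefore be simulated from
$$\widetilde\Theta=\Theta+\sigma\bar N^{-1/2}\Xi,$$
where $\Xi$ is a standard Gaussian matrix, by adding independent noise to $\mathbf U\widetilde\Theta^\top$. So we may give the learner $\widetilde\Theta$ in their place.

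Let $P_u$ be the law of $(\widetilde\Theta,\Theta u+\xi)$. First use the unconditioned Gaussian prior. The posterior mean $\widehat\Theta$ has i.i.d. centered entries of variance $v^2/(v+\sigma^2/\bar N)$. Given $\widetilde\Theta$, the query is Gaussian with mean $\widehat\Theta u$. Its covariance is a multiple of the identity, at least $\sigma^2I$, and is the same for all unit $u$. Thus
$$\operatorname{KL}(P_u,P_{u'})\le\frac{D'v^2}{v+\sigma^2/\bar N}\cdot\frac{\|u-u'\|^2}{2\sigma^2}\le\frac{\|u-u'\|^2}{32s_k^2}.$$

Let $O$ rotate the first two coordinates by the angle $\vartheta=s_k\wedge1$. Pinsker's inequality gives $\operatorname{TV}(P_u,P_{Ou})\le1/8$. Conditioning the prior raises this to at most $1/4$. For any prediction $\widehat f$,
$$\mathbb E_u(\widehat f-g(u))^2+\mathbb E_{Ou}(\widehat f-g(Ou))^2\ge\tfrac12(g(u)-g(Ou))^2\,\{1-\operatorname{TV}(P_u,P_{Ou})\}.$$
Since $O$ preserves the uniform law, the risk on this component is $\gtrsim\mathbb E(g(u)-g(Ou))^2$.

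Let $\varphi$ be the polar angle of $(u_1,u_2)$. Let $\chi$ be a smooth function of $u_1^2+u_2^2$ that vanishes near zero and equals one on $[1/2,1]$. Take
$$g(u)=c\,\omega^{-(\alpha\wedge1)}\chi\cos(\omega\varphi),\qquad\omega=\begin{cases}1,&\alpha\ge1,\\ \lceil1/\vartheta\rceil,&\alpha<1.\end{cases}$$
This function is admissible for small $c$, and
$$\mathbb E(g(u)-g(Ou))^2=c^2\omega^{-2(\alpha\wedge1)}\,\mathbb E[\chi^2]\,(1-\cos\omega\vartheta)\gtrsim\vartheta^{2(\alpha\wedge1)}.$$
Hence $R^*\gtrsim\sum_k\pi_k(1\wedge s_k^2)^{\alpha_k\wedge1}$. This proves Theorem 1. ∎

## D Anchor local polynomial estimator

### D.1 Risk of one expert

In the next lemma, membership in $\Omega$ may also depend on the label $Z$ of a token. The assignment may follow any fixed rule that picks a center whose squared distance is within $m^{-1/\alpha_{\min}}$ of the smallest.

**Lemma D.1.** Let $k$ be heavy and let $T$ be a fixed good encoder for it. Let $\Omega$ be fixed, with $\mathbb P(Z=k,\ X\notin\Omega)\le m^{-3}$, and put $\nu=\mathbb P(Z\ne k,\ X\in\Omega)$. If $J\asymp nN_k^{-\gamma_k}$ and there are $n'\asymp n$ fitting examples, then the expert $\widehat g$ satisfies
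$$\mathbb E\big[\mathbb I\{X\in\Omega\}(\widehat g(X)-f(X^\star))^2\big]\lesssim\pi_k\big(N_k^{-\gamma_k}+s_k^{2(\alpha_k\wedge1)}\big)+\nu.$$

*Proof.* Condition on the centers. The fitting tokens and the query are exchangeable. The left side is therefore $(n'+1)^{-1}$ times the expected sum of squared leave-one-out errors over those of the $n'+1$ tokens that lie in $\Omega$.

Consider the tokens assigned to one center $z$. Let $\Phi$ be their feature matrix, $\mathbf f$ their vector of latent function values, and $H=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$. Before clipping, (2) predicts $(H\mathbf Y)_i-H_{ii}Y_i$ for token $i$. We have $0\preceq H\preceq I$, $\operatorname{tr}H\le C$, and
$$\|(I-H)\mathbf f\|^2\le\mathbf f^\top(I-H)\mathbf f=\min_\beta\{\|\mathbf f-\Phi\beta\|^2+\|\beta\|^2\}.$$
Also $\mathbb E\|H(\mathbf Y-\mathbf f)\|^2\le\operatorname{tr}H$ and $\sum_iH_{ii}^2\le\operatorname{tr}H$. Averaging over the responses, the sum of squared errors in this cell is at most
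$$3\min_\beta\{\|\mathbf f-\Phi\beta\|^2+\|\beta\|^2\}+C.\tag{6}$$

Let $y\in\mathcal M_k$ minimize $\|Ty-z\|$, and use the coefficients of $P_y$ in (6). Tokens from other components have bounded approximation error. For a token from component $k$, put $\Delta_i=\|U(X_i)-z\|$. Clipping gives $\|U(X_i)-Tx_i\|\le\|T\xi_i\|$, so
$$\|x_i-y\|\lesssim\|Tx_i-Ty\|\le2\|Tx_i-z\|\le2(\Delta_i+\|T\xi_i\|).$$
By Lemma B.2, its approximation error is $\lesssim(\Delta_i+\|T\xi_i\|)^{\alpha_k}+\|T\xi_i\|$. Gaussian moments give $\mathbb E\|T\xi_i\|^b\lesssim s_k^b$ for each relevant exponent $b$.

It remains to bound $\Delta_i$. Among the first $J$ tokens of batch 4, take the latent point on $\mathcal M_k$ nearest to $x_i$. Let $h$ be its distance from $x_i$, with $h=3$ if there is none. Then $\mathbb P(h>u)\le\exp(-cJ\pi_ku^{d_k})$. Its noise $\xi'$ is independent of this selection, and it falls outside $\Omega$ with probability at most $Jm^{-3}$. We always have $\Delta_i\le C$, and outside that exceptional event,
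$$\Delta_i\lesssim h+\|T\xi_i\|+\|T\xi'\|+m^{-1/(2\alpha_{\min})}.$$
Thus $\mathbb E[\Delta_i^{2\alpha_k}\mid Z_i=k]\lesssim(J\pi_k)^{-2\alpha_k/d_k}+s_k^{2\alpha_k}+1/m$.

The expected number of centers is at most $1+J(\pi_k+\nu)$. Summing (6) bounds the risk by a constant times
$$\pi_k\big\{(J\pi_k)^{-2\alpha_k/d_k}+s_k^{2(\alpha_k\wedge1)}\big\}+\nu+\frac{1+J(\pi_k+\nu)}n.$$
Now use $J\le n$ and $J\pi_k\asymp N_k^{1-\gamma_k}\ge1$. ∎

### D.2 The anchor dictionary

Let $\bar x_A$ and $\bar\xi_A$ denote the latent mean and the noise mean of a set $A$.

**Lemma D.2.** Suppose that a heavy component exists. With probability $1-O(m^{-2})$, the following hold for all $t\ge t_0$.

1. $|G(A,B)-\langle\bar x_A,\bar x_B\rangle|\le\varepsilon^2/8$ whenever $|A|,|B|\ge t_0$.
2. $|\mathcal A_t|\le m^{\lceil64/\varepsilon^2\rceil}$.
3. If $B(y,\varepsilon)$ contains $t$ latent points of batch 1, then $\|\bar x_A-y\|\le3\varepsilon$ for some $A\in\mathcal A_t$.

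*Proof.* By (E2), the cross terms in the first claim total at most $2\eta$. For sets of size $t_0$, the quantity $\langle\bar\xi_A,\bar\xi_B\rangle$ is a sum of $D$ i.i.d. products of two $N(0,\sigma^2/t_0)$ variables. Its mean is the term subtracted in $G$. Bernstein's inequality and a union bound over $m^{2t_0}$ pairs bound its deviation by
$$C\sigma^2\big(\sqrt{D\log m/t_0}+\log m\big)\le C(C_0^{-1/2}+a_0).$$
This proves the first claim at size $t_0$. The error is bilinear in the weight vectors $\mathbf 1_A/|A|$ and $\mathbf 1_B/|B|$. The weight vector of a larger set is the average of those of its $t_0$-subsets, so the claim extends to all larger sizes.

Consequently $\widehat d^{\,2}$ has error at most $\varepsilon^2/2$, and the latent means of distinct anchors in $\mathcal A_t$ are more than $\varepsilon/2$ apart. By Maurey's lemma [22, Corollary 0.0.4], the convex hull of $m$ points in the unit ball is covered by $m^{\lceil4/u^2\rceil}$ balls of radius $u$. Taking $u=\varepsilon/4$ gives the second claim. The third follows from the maximality of $\mathcal A_t$. ∎

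### D.3 Proof of Theorem 2

The bound (3) dominates the total mass of the components that are not heavy, and it dominates $1/n$. We may thus assume that a heavy component exists. Fix the task function, and condition on a realization of batch 1 satisfying Lemmas B.3 and D.2. Note that every anchor satisfies
$$\|\bar X_A\|^2=G(A,A)+\sigma^2D/|A|\le2+\sigma^2D/|A|.\tag{7}$$

**Encoders.** For heavy $k$, put $t_k=\lceil c_1m\pi_k\rceil\ge t_0$. Apply (E1) and Lemma D.2 to an $\varepsilon$-net of $\mathcal M_k$. This gives $A_1,\dots,A_r\in\mathcal A_{t_k}$ whose latent means are within $3\varepsilon$ of $\mathcal M_k$ and cover it at radius $4\varepsilon$. Let $T_k$ and $\Omega_k$ be the corresponding matrix and region.

The three upper bounds required of a good encoder follow from (E2) and (7). Given a chord direction $e$, choose the long chord of Lemma B.1, and anchors $A_j,A_{j'}$ within $4\varepsilon$ of its ends. Then
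$$\langle e,\bar x_{A_j}-\bar x_{A_{j'}}\rangle\ge\tfrac{19}{20}\tau_1-8\varepsilon\ge\tau_1/2.$$
By (E2) and Lemma B.1, $\|T_ke\|\ge\tau_1/4-C\eta\ge\tau_1/8$. So $T_k$ is a good encoder.

**Regions.** Let $X=x+\xi$ be a fresh observation from a heavy component $k$. For $A\in\mathcal A_{t_0}$, the variance of $\langle\xi,\bar X_A\rangle$ is at most $(2a_0+1/C_0)/\log m$, by (7). The exponent in the anchor count depends only on $\varepsilon$. So for large $C_0$, with probability at least $1-m^{-3}$, every score in step 3 is within $\varepsilon^2$ of $\|x\|^2-\|x-\bar x_A\|^2$.

Some anchor in $\mathcal A_{t_0}$ is within $3\varepsilon$ of $x$. Hence $\|\bar x_{\widehat A(X)}-x\|\le4\varepsilon$, which implies $X\in\Omega_k$. Conversely, for any $X\in\Omega_k$, the point $\bar x_{\widehat A(X)}$ is within $12\varepsilon$ of $\mathcal M_k$. The regions $\Omega_k$ are therefore disjoint.

Consider the list of the experts $(\Omega_k,T_k,J_k)$ for heavy $k$, with $J_k=\lceil(m'\wedge n)N_k^{-\gamma_k}\rceil$. Let $\pi_0$ be the mass of the remaining components. Both the uncovered mass and the sum of the contamination terms $\nu$ are at most $\pi_0+m^{-3}$. By Lemma D.1, this list has risk $\lesssim\mathfrak R+\pi_0+1/n$.

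**Selection.** Condition on all experts, and let $n_v\asymp n$ be the validation size. For a list $g$, put $e_g=(Y-g(X))^2-(Y-f(X^\star))^2$. Then $\mathbb Ee_g$ is the risk of $g$, $|e_g|\le4$, and $\mathbb Ee_g^2\le16\,\mathbb Ee_g$. It follows that
$$\mathbb E\exp\{(\tfrac12\mathbb Ee_g-e_g)/32\}\le1.$$
Let $\Delta(g)$ be $\log(2|\mathcal E|)$ times the length of $g$, so that $\sum_ge^{-\Delta(g)}\le2$. Jensen's inequality gives
$$\mathbb E\max_g\Big\{\tfrac{n_v}2\mathbb Ee_g-\sum_{i\le n_v}e_g(i)-32\Delta(g)\Big\}\le32\log2.$$
The selected list therefore has risk $\lesssim\min_g\{\mathbb Ee_g+(1+\Delta(g))/n\}$. Since $|\mathcal E|\le m^C$, each heavy component adds $O(\log m/n)=O(\pi_k\log m/N_k)$. This proves (3).

Finally, $1\wedge N_k^{-1}\le1\wedge N_k^{-\gamma_k}$ and $1\wedge s_k^2\le1\wedge s_k^{2(\alpha_k\wedge1)}$, so (3) is $O(\mathfrak R\log m)$. For a resolvable component, the indicator vanishes and $\log m\le N_k^{1-\gamma_k}$. ∎

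## E Efficient pretraining and transformer approximation

### E.1 Spectral encoders

**Lemma E.1.** Let $\mathbf X=\mathbf X^\star+\Xi$, where $\mathbf X^\star$ has $N$ fixed rows in the unit ball and $\Xi$ has i.i.d. $N(0,\sigma^2)$ entries. Let $T$ be the spectral encoder at a level $\lambda\ge C\sigma^2\sqrt{N(D\vee N)}$, and put $T^\star=\Lambda^{-1/2}V^\top\mathbf X^\star$. With probability at least $1-4e^{-N}$:

1. $T$ has at most $4N/\lambda$ rows, $TT^\top\preceq(1+\sigma^2D/\lambda)I$, and $\|T^\star\|\le2$.
2. If $B(x,\varepsilon)$ and $B(y,\varepsilon)$ each contain at least $\lambda/\varepsilon^2$ rows of $\mathbf X^\star$, then $\|T^\star(x-y)\|\ge\frac34\|x-y\|-9\varepsilon$.

In addition, $\|(T-T^\star)w\|\le\|\Xi w\|/\sqrt\lambda$ for every $w$.

*Proof.* The last assertion is immediate. Let $\Pi$ project onto the row span of $\mathbf X^\star$, and put $\widetilde{\mathbf X}=\mathbf X\Pi$. Then
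$$\mathbf G:=\mathbf X\mathbf X^\top-\sigma^2DI=\widetilde{\mathbf X}\widetilde{\mathbf X}^\top+E,\qquad E=\Xi(I-\Pi)\Xi^\top-\sigma^2DI.$$
Since $\operatorname{rank}\Pi\le N$, standard Gaussian matrix bounds [22, Theorems 4.4.5 and 4.6.1] give
$$\|E\|\le C\sigma^2(\sqrt{ND}+N)\le\lambda/4,\qquad\|\widetilde{\mathbf X}-\mathbf X^\star\|\le C\sigma\sqrt N\le\sqrt\lambda/4.$$
By Weyl's inequality, each retained eigenvalue corresponds to a singular value of $\mathbf X^\star$ of size at least $\sqrt\lambda/2$. Together with $\|\mathbf X^\star\|_F^2\le N$, this bounds the number of rows. Also $TT^\top=I+\sigma^2D\Lambda^{-1}$.

For $\widetilde T=\Lambda^{-1/2}V^\top\widetilde{\mathbf X}$, we have $\widetilde T\widetilde T^\top\preceq\frac54I$ and $\|\widetilde T-T^\star\|\le1/4$. This completes the first claim.

Let $w$ be the difference of the uniform weight vectors on the rows in the two balls. Then $b:=\sqrt\lambda\|w\|\le\sqrt2\varepsilon$. Put $v=\mathbf X^{\star\top}w$ and $\widetilde v=\widetilde{\mathbf X}^\top w$, so that $\|v-\widetilde v\|\le b/4$. We have
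$$\widetilde T\widetilde v=\Lambda^{1/2}V^\top w-\Lambda^{-1/2}V^\top Ew,\qquad\|\Lambda^{1/2}V^\top w\|^2\ge w^\top\mathbf Gw-b^2\ge\|\widetilde v\|^2-\tfrac54b^2.$$
Therefore $\|\widetilde Tv\|\ge\|v\|-2b$, and $\|T^\star v\|\ge\frac34\|v\|-2b$. Since $\|v-(x-y)\|\le2\varepsilon$, the second claim follows. ∎

### E.2 Proof of Theorem 3

The hypotheses make every component heavy. The exceptional events below have total probability $O(1/m)=O(\mathfrak R)$.

**Grouping.** We define a squared distance $\widehat d_{ij}^{\,2}$ between distinct tokens outside batch 1 such that
$$\widehat d_{ij}^{\,2}\le\delta^2/16\ \text{ if }\|x_i-x_j\|\le2\varepsilon,\qquad\widehat d_{ij}^{\,2}\ge\delta^2/4\ \text{ if }Z_i\ne Z_j.\tag{8}$$

Under (i), take $\widehat d_{ij}^{\,2}=\|X_i-X_j\|^2-2\sigma^2D$. By (E2) and chi-square concentration, its error is at most $8\eta+C\sigma^2(\sqrt{D\log m}+\log m)\le\varepsilon^2$. This gives (8).

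Under (ii), let $T$ be the spectral encoder of batch 1 at level $\lambda=C_1\sigma^2\sqrt{m(D\vee m)}\log m$, and take $\widehat d_{ij}=\|T(X_i-X_j)\|$. Lemma E.1 gives $\sigma^2\|T\|_F^2\le8/(C_1\log m)$. Hence, for large $C_1$, every token outside batch 1 satisfies
$$\|TX_i-T^\star x_i\|\le C\sigma\sqrt{m/\lambda}+C\sigma\|T\|_F\sqrt{\log m}\le\varepsilon.$$
Condition (ii) gives $\lambda/\varepsilon^2\le c_1m\pi_{\min}$. So (E1) and Lemma E.1 yield $\widehat d_{ij}\le6\varepsilon$ in the first case of (8), and $\widehat d_{ij}\ge3\delta/4-11\varepsilon$ in the second.

Join two tokens of batch 2 when $\widehat d_{ij}^{\,2}\le\delta^2/8$. Their latent points form an $\varepsilon$-net of each connected set $\mathcal M_k$. By (8), the connected components of this graph are exactly the mixture components. Assign each later token to the group of its nearest token in batch 2. All assignments are correct, with a margin of at least $\delta^2/8$ in squared distance. We may therefore analyze the remaining steps with the true labels.

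**Encoding and regression.** Suppose that batch 3 has $N\asymp m\pi_k$ tokens in group $k$. Let $T_k$ be their spectral encoder at level $\lambda=c_1\varepsilon^2N$. Lemma E.1 applies because $s_k^2\le a_0$. It gives boundedly many rows and $\sigma^2\|T_k\|_F^2\lesssim s_k^2$.

By (E2), $\|(T_k-T_k^\star)w\|\le C\eta$ on $\mathcal W_k$. By (E1) and Lemmas B.1 and E.1, every chord direction satisfies
$$\|T_ke\|\ge\tfrac34-9\varepsilon/\tau_1-\tfrac1{10}-C\eta\ge\tfrac14.$$
Thus $T_k$ is a good encoder. Take $J_k=\lceil(m'\wedge n)(1\vee nN/m')^{-\gamma}\rceil$ and use (2) within each group. Lemma D.1, with $\Omega=\{Z=k\}$, gives total risk $O(\mathfrak R)$. Every step takes polynomial time.

**Compilation.** Let $\Gamma\ge1$, and fit (2) on all $n$ prompt examples. We use three results of [1, Lemmas H.1–H.3].

- A map between fixed-dimensional boxes, with polynomial side lengths and Lipschitz constant, has a ReLU approximation to any fixed inverse-polynomial accuracy. The network has logarithmic depth, polynomial size and the same Lipschitz bound. It is built explicitly from the values of the map on a grid.
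- Uniform softmax attention exactly broadcasts a bounded register of the query row, or averages a bounded register over the sample rows.
- Row-wise ReLU networks and a fixed number of these operations compile into transformer blocks with constant-factor overhead.

Add independent uniform offsets from $[0,m^{-1/\alpha_{\min}}]$, one per center, to the squared distances used for cell assignment. Lemma D.1 permits this. By a union bound, with probability $1-O(m^{-2})$ every token has a best center that wins by at least $m^{-5-1/\alpha_{\min}}$.

Up to a term common to all candidates, the squared distances used for grouping are affine in $X$, and those used for cells are affine in $U(X)$. Minima, clipping, binary gating and comparisons with a known margin are exact ReLU operations. A row-wise network of depth $O(\log m)$ and polynomial size therefore computes $U(X_i)$ and an integer $b_i\le2m$ that identifies the group and cell of token $i$.

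Broadcast $b_{n+1}$. In each sample row, approximate
$$(1-|b_i-b_{n+1}|)_+\,(\phi_i\phi_i^\top,\ \phi_iY_i),$$
and average over the rows. After the averaged matrix is replaced by its positive semidefinite part, (2) is a fixed-dimensional function of these averages and of $U(X_{n+1})$. Its Lipschitz constant is polynomial, because the inverted matrix dominates $I$. Approximating both maps accurately enough gives a final error of at most $1/m$. ∎

## F Proof of Theorem 4

Choose $0<\epsilon<\min\{\kappa,\zeta/2,1/4\}$ with $\zeta/2+\kappa\ge1/2+3\epsilon$. Let $b\asymp m^{\zeta/2-\epsilon}$ be a power of two, and let $1/p$ be the largest power of two not exceeding $K/8$. Put
$$q=b/p,\qquad\ell=\lceil qm^{-\epsilon}\rceil,\qquad M=\ell q,\qquad R=\lceil\log^2m\rceil,\qquad D'=D-d-1.$$
Then $M\gtrsim m^{1+3\epsilon}$ and $\ell/b\asymp m^{\kappa-\epsilon}$. We use the learner to find the planted clique in a graph with $\ell$ parts of size $q/4$. These parameters lie in the range of Conjecture PC.

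Write GOE for a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We use two published facts.

- If $D/m^3\to\infty$, an $m\times m$ Wishart matrix with $D$ degrees of freedom is within $o(1)$ in total variation of $DI+\sqrt D\,\mathrm{GOE}$ [17, 18].
- The color sequences of $m$ draws with and without replacement, from a two-color urn of size $M$, are within $O(m/M)$ in total variation [19].

**Step 1: a random instance.** Put $K'=2/p-2$. Draw $\theta_1,\dots,\theta_{K'}$ independently and uniformly from the sphere of radius $1/2$ in $\mathbb R^{D'}$. Let $\mathbb S$ be the sphere of radius $1/2$ in $\mathbb R^{d+1}$, with its uniform law. The components are as follows.

- The background $\mathbb S\times\{0\}$ has mass $1/2$. On it, $f=0$ and $Y$ is a fair sign.
- Each of $\mathbb S\times\{\theta_j\}$ and $\mathbb S\times\{-\theta_j\}$ has mass $1/(4K')\ge1/K$. On these, $f=Y=1$.

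All tasks use this $f$. The instance belongs to $\mathcal P_K$ with probability $1-o(1)$.

Threshold the learner's prediction at $1/2$. By Markov's inequality, it errs with probability at most $0.08+o(1)$ given a background query, and likewise given any other query. The pairs are exchangeable under the prior. Hence the same bound holds given that the query belongs to the pair $\pm\theta_1$.

**Step 2: from the graph to Gaussian matrices.** Let $S$ be the clique. Enlarge each part to size $q$ with new vertices whose edges are fair coin flips. In each part, draw a number from $1+\operatorname{Bin}(q-1,1/2)$. Put loops on that many vertices, including all the original ones, and shuffle the part. This is possible in every part with probability $1-o(1)$. The resulting symmetric $M\times M$ matrix has ones on $S\times S$ and independent fair bits elsewhere, including on the diagonal.

Set
$$\mu=\frac{b\sqrt R}{4\sigma^2\sqrt{D'-1}}\asymp m^{-\epsilon}\log m.$$
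Let $f_0,f_1$ be the densities of $N(0,1)$ and $N(\mu,1)$. Replace each one by a draw from $f_1$, and each zero by a draw from the normalized density $(2f_0-f_1)_+$. A fair bit then has law within $O(\int(f_1-2f_0)_+)=O(e^{-c/\mu^2})$ of $f_0$. On the diagonal, use $\mu/\sqrt2$ in place of $\mu$ and multiply by $\sqrt2$. Up to $o(1)$ in total variation, we obtain $\mu\mathbf 1_S\mathbf 1_S^\top+\mathrm{GOE}$.

Mix this matrix with $R-1$ fresh GOE matrices, using an orthogonal $R\times R$ matrix whose first column is constant. This gives $R$ copies with mean $(\mu/\sqrt R)\mathbf 1_S\mathbf 1_S^\top$ that are independent given $S$.

Divide each part into blocks of size $b$. Conjugate each copy by the block-diagonal matrix whose blocks are normalized Hadamard matrices. A block contains at most one clique vertex, and the GOE law is orthogonally invariant. The copies therefore become
$$A^{(1)},\dots,A^{(R)}\ \overset{\text{i.i.d.}}\sim\ \frac{vv^\top}{4\sigma^2\sqrt{D'-1}}+\mathrm{GOE}.\tag{9}$$
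Here $v\in\{0,\pm1\}^M$ is nonzero exactly on the blocks that meet $S$. These blocks contain a fraction $b/q=p$ of the indices.

**Step 3: from a submatrix to covariates.** Take one copy $A$ and a set $I$ of at most $m$ indices. Form
$$\mathbf G=\sigma^2(D'-1)I_{|I|}+\sigma^2\sqrt{D'-1}\,A_{I\times I},\qquad\mathbf W=\mathbf G_+^{1/2}O,$$
where $O$ is a uniformly random $|I|\times D'$ matrix with orthonormal rows. We claim that $\mathbf W$ is within $o(1)$ in total variation of the matrix with rows $v_i\theta_1+\xi_i$, $i\in I$.

The law of that matrix is invariant under rotations of $\mathbb R^{D'}$, so it suffices to compare Gram matrices. Its Gram matrix has the law of
$$(v_I/2+\sigma z)(v_I/2+\sigma z)^\top+\sigma^2\mathcal W,$$
where $z$ is standard Gaussian and $\mathcal W$ is an independent Wishart matrix with $D'-1$ degrees of freedom. Replace $\mathcal W$ by its GOE approximation, at a cost of $o(1)$. Given $z$, the result differs from $\mathbf G$ only by a shift of the mean. In units of $\sigma^2\sqrt{D'-1}$, this shift has Frobenius norm
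$$O_{\mathbb P}\Big(\frac m{\sigma\sqrt D}+\frac m{\sqrt D}\Big)=o_{\mathbb P}(1),$$
since $\sigma\sqrt D=(\sigma^4D\cdot D)^{1/4}\gtrsim m^{1+\zeta/4}$. This proves the claim.

**Step 4: a membership test.** Fix $i\in[M]$ and one copy in (9). Give each of the $m-1$ labeled tokens an independent type:

- *external*, with response $1$, with probability $1/4+1/(2K')$;
- background with response $-1$, with probability $1/4$;
- pair $j$ with response $1$, with probability $1/(2K')$, for each $j\ge2$.

Draw $\theta_2,\dots,\theta_{K'}$ and simulate the last two types directly. Assign index $i$ to the query. Assign distinct uniformly random indices from $[M]\setminus\{i\}$ to the external tokens. Obtain the last $D'$ coordinates of the query and the external tokens from Step 3, and multiply each of these vectors by an independent fair sign. Generate the first $d+1$ coordinates of every token directly. Run the learner and threshold its prediction.

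In the instance of Step 1, the external type consists of the background tokens with response $1$ together with the first pair. The conditional probability of the pair is $2/(K'+2)=p$. The fraction of nonzero entries of $v$ on $[M]\setminus\{i\}$ is $p+O(1/M)$, and $m/M\to0$.

By the urn bound and Step 3, our simulated data are therefore within $o(1)$ of those in Step 1. The query is from the background if $v_i=0$, and from the first pair otherwise. So the test decides whether $v_i=0$ with error probability at most $0.1$ for large $m$.

**Step 5: recovery.** Repeat the test on all $R$ copies with fresh randomness, and take the majority. The runs are independent given $S$, so the majority errs with probability at most $e^{-cR}=o(1/M)$. Doing this for every $i$ finds all blocks that meet $S$, with probability $1-o(1)$.

Restrict the binary matrix of Step 2 to these $\ell b$ indices. A clique row has expected sum $(\ell b+\ell)/2$, and any other row has expected sum $\ell b/2$. With probability $1-o(1)$, all deviations are $O(\sqrt{\ell b\log m})=o(\ell)$. The largest row sum in each block then identifies its clique vertex. The whole procedure runs in polynomial time, which contradicts Conjecture PC. ∎
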